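# Can Distributed Optimization Hide Its Inactive Constraints? Tight Worst-Case Leakage Bounds for Fixed-Dimensional Linear Programs and the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum consensus is a linear program in one variable. On finite-precision data it can be solved in full view of an eavesdropper while disclosing nothing beyond the binding constraint and its owner. We determine what happens with more variables.

Each of $n$ nodes holds one constraint, with $b$-bit coefficients, of a nondegenerate linear program in $d$ variables. All messages are public, and $d$ and $n\ge d+3$ are fixed. We measure the information disclosed beyond the binding constraints and their owners, under the worst joint distribution of the data. Its least possible value is $0$ for $d=1$, $\Theta(\sqrt b)$ for $d=2$, and $\Theta(b)$ for every $d\ge3$. From three variables on, no algorithm therefore improves on publishing all the data by more than a constant factor. For the median of a fixed odd number $n\ge3$ of distinct $b$-bit values, the corresponding optimum is $\Theta(\log b)$. The lower bounds use correlated data and cover all randomized algorithms, with any number of rounds.

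## I. Introduction

When every link of a network is observed, computing an aggregate exactly discloses more than its value. Yu, Gundersen, Heusdens and Li [1] capture this with an ideal-world benchmark. For the maximum, the benchmark consists of the value and its holder. For the median, it also contains the side on which each node lies. They show that a primal-dual iteration with a small step size attains the first benchmark under a condition on its trajectories. Their median algorithm needs prior information to approach the second.

Their positive result suggests a general principle. Maximum consensus is the program of minimizing $y$ subject to private constraints $y\ge s_i$ [2]. An inactive constraint has no effect on the solution, so its owner should not have to disclose it. Networks also solve programs with private constraints in several variables [3], [4], and once the solution is known, an inactive node need only confirm that it is feasible. The question is whether the solution can be *found* as privately as it can be *checked*.

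Existing results do not settle this. Perfect privacy under public discussion has combinatorial characterizations [5], [7], and the descending auction is the standard positive example [6]. Approximate privacy has been quantified mainly for two parties [8]–[10]. Differentially private solvers for general private constraints must be allowed to violate some of them [11]. Linear programming needs $\Omega(b)$ bits of communication [12], but its solution already contains that many bits.

The closest lower bounds concern half-plane membership. This problem has exponentially small discrepancy [13], [14], and hence large information complexity [15]. Those bounds charge for information about the binding nodes, which the benchmark releases for free. The distinction matters: half-plane membership is already hard in the plane, where the optimal leakage turns out to be sublinear.

For a fixed number of nodes and worst-case distributions of $b$-bit data, our contributions are as follows.

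- **Three or more variables:** the inactive constraints must leak $\Theta(b)$ bits.
- **Two variables:** a new exact algorithm leaks $O(\sqrt b)$ bits, and this order is optimal.
- **The median:** the optimal leakage beyond the benchmark of [1] is $\Theta(\log b)$. The lower bound holds even if the distribution is known.

### A. Outline and notations

Section II gives the model and Section III the main theorems. Section IV treats linear programs, Section V treats the median, and Section VI concludes. The longer proofs are in the appendices.

Information is measured in nats, $\mathrm{KL}$ is relative entropy, and distances are in the maximum norm. We write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and call $y$ the *height*. Asymptotic statements refer to $b\to\infty$, with constants that may depend on $n$ and $d$.

## II. Preliminaries

### A. Aggregation tasks

In the *linear program*, node $i$ holds $s_i=(a_i,c_i)\in\mathbb Z^d\times\mathbb Z$, with entries of magnitude at most $2^b$. The network solves

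$$\text{minimize } y\quad\text{subject to}\quad a_i^\top z\ge c_i,\qquad i=1,\dots,n. \tag{1}$$

An input is *admissible* if (1) has a unique solution $z^*$ and exactly $d$ constraints are tight there. These constraints form the *basis*. The *ideal view* $W$ lists the basis nodes and their complete data. For $d=1$ and $a_i=1$, this is the benchmark of [1] for the maximum.

For the *median*, $n$ is odd and an admissible input consists of distinct integers in $[0,2^b)$. As in [1], $W$ consists of the median, its holder, and the side of every other node.

### B. Adversary model

The network is connected, and a computationally unbounded eavesdropper sees every message. Forwarding a message reveals nothing new, so we may treat all messages as broadcasts.

Nodes may use private and public coins, but have no shared secrets apart from correlations in their data. Messages may be real-valued, and there may be countably many of them. The transcript $T$ includes the public coins. An algorithm is *exact* if $T$ determines the aggregate almost surely on every admissible input.

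### C. Evaluation metric

Let $S=(S_1,\dots,S_n)$ have a distribution $\pi$ on admissible inputs. The *excess leakage* is $I(S;T\mid W)$, and its optimal value is

$$\Lambda=\inf_{\text{exact algorithms}}\ \sup_\pi\ I(S;T\mid W). \tag{2}$$

We write $\Lambda_d(n,b)$ and $\Lambda_{\rm med}(n,b)$ for the two tasks. If $V-S-T$ is a Markov chain, the chain rule gives

$$I(S;T\mid W,V)\le I(S;T\mid W). \tag{3}$$

In particular, the leakage under a mixture is at least the average leakage under its components.

## III. Optimal privacy bounds

**Theorem 1 (Linear programs).** *Fix $d\ge1$ and $n\ge d+3$. Then*

$$\Lambda_d(n,b)=\begin{cases}0,&d=1,\\ \Theta(\sqrt b),&d=2,\\ \Theta(b),&d\ge3.\end{cases}$$

*Each lower bound holds under one explicit distribution, which the algorithm may know. It remains true if the transcript only has to locate $z^*$ within $2^{-b/6}$ with probability $1-\eta$, where $\eta>0$ is a small absolute constant.*

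**Theorem 2 (Median).** *For fixed odd $n\ge3$, $\Lambda_{\rm med}(n,b)=\Theta(\log b)$. The lower bound holds under one explicit distribution, which the algorithm may know.*

**Corollary 1.** *Allow data of unbounded precision. For (1) with $d\ge2$ and $n\ge d+3$, and for the median with odd $n\ge3$, there is a distribution under which every exact algorithm has infinite excess leakage.*

*Proof.* For each $k\ge1$, take a hard distribution that forces leakage at least $2^k$. Mix these with weights $2^{-k}$ and apply (3). ∎

**Remark 1 (Individual privacy).** By the chain rule, some node $i$ satisfies
$$I(S_i;T\mid W,S_1,\dots,S_{i-1})\ge I(S;T\mid W)/n.$$
The lower bounds thus apply to a single honest node against a suitable, possibly empty, set of passively corrupted nodes. By (3), the upper bounds apply to every node and every corrupted set.

## IV. Order-based aggregation

### A. One variable

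A public clock descends through the finitely many possible ratios $c/a$. At each value, every node with $a_i>0$ says whether $c_i/a_i$ equals it. The first positive answer ends the run and gives the solution. This is the descending auction [6]. Its transcript is a function of $W$, so $\Lambda_1=0$.

### B. Two variables

#### 1) Proposed approach

Each node announces the sign of its $x$-coefficient. Nodes with a zero coefficient cannot belong to the basis. Every other constraint reads $x\le\ell_i(y)$ (a *right* node) or $x\ge\ell_j(y)$ (a *left* node), where $\ell_k(y)=\alpha_ky+\beta_k$.

A right-left pair $(i,j)$ with $\alpha_i>\alpha_j$ is a *wedge*. Its tip has height $y_{ij}$, where
$$\ell_i(y)-\ell_j(y)=(\alpha_i-\alpha_j)(y-y_{ij}).$$
The basis $(i^*,j^*)$ is a wedge, since otherwise one could move sideways or down from $z^*=(x^*,y^*)$. Every other wedge has $y_{ij}<y^*$. Choose an integer constant $C_1$ such that all tip heights have magnitude at most $2^{C_1b}$ and distinct ones differ by at least $2^{-C_1b}$.

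Two nodes can compare $O(b)$-bit rationals using $O(\log^2b)$ bits, with error probability at most $b^{-3}$, by a hashed binary search for the first differing digit [17]. Using $O(\log b)$ comparisons, the nodes sort their slopes and find for each wedge the power of two $w_{ij}$ with $w_{ij}\le\alpha_i-\alpha_j<2w_{ij}$.

The widest wedge then discloses its tip digit by digit. Digits shared with the solution cost almost nothing. The other wedges check on it once every $\sqrt b$ digits, which balances the cost of the checks against the number of wrong digits disclosed.

**Algorithm 1 (Private planar programming).** Put $\varepsilon_t=2^{C_1b+2-t}$. Initially all right and left nodes are candidates. Each phase runs as follows.

1. Let $i$ be a right candidate of largest slope and $j$ a left candidate of smallest slope. Set $w=w_{ij}$ and $\theta_0=0$.
2. For $t=1,\dots,(2C_1+2)b$:
   - *Zoom.* At the nine points $\theta=\theta_{t-1}+k\varepsilon_t$ with $|k|\le4$, nodes $i$ and $j$ each publish $\lfloor\ell(\theta)/(w\varepsilon_t)\rfloor$. Let $\theta_t$ be the first point where their integers differ by at most one.
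   - *Check,* if $\lceil\sqrt b\rceil$ divides $t$. For every unsilenced wedge $(i',j')$ of candidates, draw a public uniform $U\in[0,1)$ and a public random one-bit hash. Both nodes publish the hash of $\lfloor\ell(\theta_t)/(b\,w_{i'j'}\varepsilon_t)+U\rfloor$. Unequal bits raise an *alarm*.
   - *On an alarm,* compare $y_{i'j'}$ with $\theta^\pm=\theta_t\pm2\varepsilon_t$. If it is below $\theta^-$, silence that wedge for this phase. If it is above $\theta^+$, remove $i$ from the candidates when $\ell_{i'}(\theta^+)<\ell_i(\theta^+)$, remove $j$ otherwise, and start a new phase.
3. Nodes $i$ and $j$ publish their constraints. If these form a wedge and all nodes confirm that its tip is feasible, output the tip.

If the last test fails, or any step cannot be carried out, all nodes publish their data.

#### 2) Performance analysis

**Proposition 1.** *Algorithm 1 is exact. For fixed $n$, its excess leakage is $O(\sqrt b)$ under every distribution on admissible inputs.*

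*Proof.* See Appendix A. ∎

### C. Optimality analysis

The hard instances contain a wide cone with apex $P$ and a very thin cone along a line $L$ through $P$. If the thin cone contains $P$, then $P$ is the solution and the thin cone should stay hidden. If the thin cone ends above $P$, then $P$ should stay hidden. An algorithm has to disclose digits of $P$ before it can cheaply tell these cases apart. We first turn this into a general criterion.

Let $d\in\{2,3\}$. Group the nodes into three *parties*, whose data are functions of $P$, $L$ and $Y$, respectively. The point $P=(x_P,y_P)$ is uniform in $[0,1)^d$. The line $L=\{x=\alpha y+\beta\}$ passes through $P$, with an independent slope $\alpha$ uniform in $[0,1]^{d-1}$. A subset of $L$ is measured by the Lebesgue measure of its heights.

Let $m\le b$, and let $1=r_0\ge\dots\ge r_m\ge2^{-b}$ be powers of two. Let $G_j$ be the dyadic cube of side $r_j$ containing $P$. Consider laws $\mu,\nu_1,\dots,\nu_m$ of $(P,L,Y)$ with this common marginal for $(P,L)$, and assume the following for every $j\ge1$.

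- **(H1)** Under $\mu$, $W$ is a function of $P$. Under $\nu_j$, it is a function of $(L,Y)$.
- **(H2)** For all $\varphi,f,g$ bounded by one in magnitude, each of
$$\varphi(P,L)\,f(Y,G_{j-1}),\qquad \varphi(Y,G_m)\,f(L,G_{j-1})\,g(P)$$
has expectations under $\mu$ and $\nu_j$ that differ by at most $\Delta$.
- **(H3)** For every $\omega>0$, if sets $F(L,Y)\subseteq L$ meet each dyadic cube of side $r_j$ in measure at most $\omega r_j$, then $\nu_j\{P\in F(L,Y)\}\le C_0\omega$.

**Proposition 2.** *There are $\eta,c>0$, depending only on $C_0$, such that the following holds for large $b$. Assume (H1)–(H3), and suppose the transcript locates $P$ within $\Delta r_m$ with $\mu$-probability at least $1-\eta$. Then the excess leakage under $\frac12\mu+\frac1{2m}\sum_j\nu_j$ is at least*
$$c\min\{m,\ln(1/\Delta)\}-\ln b .$$

*Proof.* See Appendix C, which uses the tools of Appendix B. ∎

We now give the instances. Put $\delta=2^{-\lfloor b/6\rfloor}$ and $v=x-\alpha y-\beta$. Let $u$ be uniform on $[1,2]$. Let $D=0$ under $\mu$, and let $D$ be uniform on $[r_j,2r_j]$ under $\nu_j$. The variables $P,\alpha,u,D$ are independent. Each inequality in the table belongs to one node.

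| | $d=2$ | $d=3$ |
|---|---|---|
| Scales | $m=\lfloor\sqrt b/6\rfloor$, $r_j=2^{-jm}$ | $m=b$, $r_j=1$ |
| Party $P$ | $8(y-y_P)\ge\pm(x-x_P)$ | $8(y-y_P)\ge q^\top(x-x_P)$ for $q=(1,0),(0,1),(-1,-1)$ |
| Party $L$ | $v\ge-\delta^2$ | $v_1\ge-\delta^2$ and $v_2\ge-\delta^2$ |
| Party $Y$ | $v\le\delta\big(u(y-y_P)-D\big)+\delta^2$ | $v_1+uv_2\le\delta(y-y_P-D)+\delta^2$ |

The variable $Y$ is the coefficient vector of the last inequality, written in terms of $(x,y)$. To obtain the nodes' data, round all coefficients to multiples of $\delta^5$ and multiply by $\delta^{-5}$. For large $b$, the resulting integers have magnitude at most $2^b$.

**Lemma 1.** *For large $b$ these inputs are admissible, and under $\mu$ the solution is within $\delta$ of $P$. Hypotheses (H1)–(H3) hold with $\Delta=C2^{-m/2}$ for $d=2$ and $\Delta=C\sqrt\delta$ for $d=3$, where $C\ge1$ and $C_0$ are absolute constants.*

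*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* The upper bounds follow from Section IV-A, Proposition 1, and publication of all data.

An estimate within $2^{-b/6}$ of $z^*$ is, under $\mu$, within $2\delta\le\Delta r_m$ of $P$. Proposition 2 and Lemma 1 therefore give $\Omega(\sqrt b)$ for $d=2$ with four nodes, and $\Omega(b)$ for $d=3$ with six nodes.

For $d>3$, add nodes holding $x_k\ge0$ for $3\le k\le d-1$, and replace $y$ by $y-\sum_{k\ge3}x_k$ in the six constraints. Any further nodes hold the constraint $0\ge-1$. ∎

## V. Robust statistical aggregation

For the median, bisection is optimal up to a constant factor. In each of $b$ steps, every node says whether its value lies below the midpoint of the dyadic interval known to contain the median. Given $W$, all $b$ midpoints are known, and a node's answers depend only on its position among them. Hence
$$\Lambda_{\rm med}(n,b)\le n\ln(b+1).$$

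For the converse, we use three values that share a prefix of random length, as in lower bounds for integer comparison [15]. An algorithm with small leakage must conceal this length. It must then single out the median holder without locating the digit that decides the order. Appendix E shows that this is impossible, which completes the proof of Theorem 2.

## VI. Conclusion

On finite-precision data, inactive constraints can be hidden perfectly in one variable. The optimal worst-case leakage grows as $\sqrt b$ in two variables and linearly from three variables on, whatever the step size, initialization or topology. The median lies between the first two cases.

The hard data are correlated and nearly degenerate. We do not claim the same lower bounds for independent or well-conditioned data, and we have not determined the optimal dependence on $n$ and $d$.

## Appendix A: Proof of Proposition 1

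There are at most $n$ phases, and a feasible tip is optimal. The algorithm is therefore always exact. It makes $O(\sqrt b)$ comparisons, all of which are correct except with probability $O(b^{-2})$. We first analyze runs without comparison errors.

*The zoom maintains $|\theta_t-y_{ij}|\le2\varepsilon_t$.* By induction, one of the nine points is within $\varepsilon_t/2$ of $y_{ij}$. There $|\ell_i-\ell_j|\le w\varepsilon_t$, so the integers differ by at most one. Conversely, any point that qualifies has $|\ell_i-\ell_j|<2w\varepsilon_t$ and lies within $2\varepsilon_t$ of $y_{ij}$.

*No basis node is removed.* At a removal, $y_{ij}\le\theta^+<y_{i'j'}\le y^*$. At height $\theta^+$ we thus have $\ell_i\ge\ell_j$ and $\ell_{i'}<\ell_{j'}$. If $\ell_{i'}<\ell_i$ there, this persists at $y^*$ because $\alpha_{i'}\le\alpha_i$, so $i$ is not tight. Otherwise $\ell_{j'}>\ell_j$ there, and likewise $j$ is not tight. Consequently, in every phase,

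$$\alpha_j\le\alpha_{j^*}<\alpha_{i^*}\le\alpha_i. \tag{4}$$

*A wrong wedge is soon stopped.* Put $g=y^*-y_{ij}$. Call step $t$ *early* if $\varepsilon_t\ge g$ and *late* otherwise. Step 1 is early. The basis is never silenced, since $y^*\ge y_{ij}\ge\theta^-$.

Once $\varepsilon_t\le g/(b+2)$, we have $y^*-\theta_t\ge b\varepsilon_t$. The basis nodes then hash different integers, so each check ends the phase with probability at least $1/2$. The expected number of late steps is therefore $O(\sqrt b)$. If $g>0$, then $g\ge2^{-C_1b}$, so the phase reaches its last step with probability $2^{-\Omega(\sqrt b)}$.

*Describing the transcript.* The public coins are independent of $S$. The leakage is thus at most the expected length of a prefix-free description of the messages given $W$ and the coins. If a comparison fails or the fallback is used, we list all inputs, at expected cost $O(1)$. Otherwise the final two constraints are part of $W$, and we describe the remaining messages as follows.

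1. **Messages outside the zoom** are listed verbatim. There are $O(\sqrt b)$ check bits. A wedge with its tip in $[\theta^-,\theta^+]$ raises an alarm with probability at most $4/b$. Any other alarm silences its wedge or ends the phase. There are thus $O(1)$ alarms in expectation, and all comparisons together cost $O(\log^3b)$ bits in expectation.

2. **Early zoom steps.** Each query point lies in $\varepsilon_t\mathbb Z$, within $9\varepsilon_t$ of $y^*$. For $k\in\{i,j\}$, feasibility gives $|\ell_k(y^*)-x^*|\le2wg$, and (4) gives $|\alpha_k-\alpha_{i^*}|\le2w$. Hence $|\ell_k(\theta)-\ell_{i^*}(\theta)|\le20w\varepsilon_t$.

   So each step has $O(1)$ possible query points and rounding thresholds, known from $W$ and $w$. All early messages of node $k$ are determined by the signs of $O(b)$ known affine functions of $(\alpha_k,\beta_k)$. An arrangement of $O(b)$ lines has $O(b^2)$ faces. Therefore $O(\log b)$ bits describe these messages and the number of early steps.

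3. **Late zoom steps.** By (4),
$$\ell_k(\theta)=\ell_k(\theta_{t-1})+\alpha_{i^*}(\theta-\theta_{t-1})+O(w\varepsilon_t).$$
The first term was published to within $2w\varepsilon_t$ in the preceding step. Each late step thus costs $O(1)$ bits.

The expected total is $O(\sqrt b)$ on every admissible input. ∎

## Appendix B: Tools for the lower bounds

We first make each message only weakly informative, using noisy repetition as in [16].

**Lemma 2.** *Take an algorithm on a finite input set, a finite-valued estimate computed from its transcript, and $\eta>0$. There is an algorithm that sends a fixed number $N$ of bits in a fixed order of speakers, with all conditional bit probabilities in $[1/3,2/3]$. On each input it reproduces the law of the estimate within total variation $\eta$. Under every distribution, its excess leakage exceeds the original by at most one.*

*Proof.* Allowing empty messages, let the nodes speak in cyclic order. After private coins are integrated out, the law of each message depends only on its sender's input and the past.

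Approximate the estimate, under each of the finitely many transcript laws, by a function of finitely many quantized messages. Then work backward through these messages. The conditional probabilities of each quantized message can be approximated in $L^1$ by functions of sufficiently fine quantizations of the earlier ones. This gives a finite algorithm whose transcript is arbitrarily close in total variation to a function of the original transcript.

Encode its messages as bits. Send each bit many times, flipping each copy independently with probability $1/3$, and continue according to the majority. With enough copies, the new transcript is arbitrarily close to a noisy function of the original one. Now apply data processing. Since $S$ has finite range, $H(S\mid W,T)$ is continuous in total variation, uniformly in the alphabet of $T$, which gives the leakage bound. ∎

Let $\Pi_S$ be the transcript law on input $S$ in this form. For a law $R$, let $R^t$ denote the probability of the first $t$ observed bits. All reference laws below have conditional bit probabilities in $[1/3,2/3]$, so likelihood ratios grow by at most a factor of two per bit.

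Given a reference $R$, factor
$$\Pi_S^t/R^t=\prod_i\rho_i^t,$$
where $\rho_i^t$ collects the ratios of conditional probabilities at party $i$'s turns. For fixed $R$, it depends on $S$ only through that party's input. We use three facts.

**(F1)** Under a law $A$, we have $\Pr\{\sup_tB^t/A^t\ge\lambda\}\le1/\lambda$. The same bound holds for $1/\rho_i^t$ under $\Pi_S$, also when the ratio is restarted at a stopping time. This is the maximal inequality for positive martingales of mean one.

**(F2)** Under $A$, we have $\Pr\{\sup_tA^t/B^t>\lambda\}\le(\mathrm{KL}(A\|B)+1)/\ln\lambda$. To see this, stop at the first passage or at $N$. The stopped log-ratio has mean at most $\mathrm{KL}(A\|B)$, and its negative part has mean at most one.

**(F3)** In the *capped run* with cap $\Gamma\ge1$, party $i$ follows the algorithm until $\xi_i=\min\{t:\rho_i^t>\Gamma\}$ and afterwards draws its bits according to $R$. This run agrees with the true one until the first cap is reached. Its density with respect to $R$ is $\prod_i\rho_i^{\xi_i\wedge N}$, and each factor is at most $2\Gamma$.

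We use $\min\emptyset=\infty$. An event is *likely* if it has probability $1-O(\eta)$, with an absolute implied constant.

## Appendix C: Proof of Proposition 2

Let $\Lambda$ be the leakage under the mixture. Round the estimate of $P$ to a finite grid, keeping accuracy $2\Delta r_m$, and apply Lemma 2. Write $S=(P,L,Y)$ and put
$$K=2\Lambda+2+\ln b,\qquad\lambda=e^{2K/\eta}.$$
By (3), the leakage under $\mu$ is at most $K$, and so is the average of the leakages $K_j$ under $\nu_j$. It suffices to derive a contradiction from
$$m\ge CK,\qquad\ln(1/\Delta)\ge CK,$$
where $C$ is large in terms of $\eta$.

Under $\mu$, let $Q$ be the law of $T$ given $(W,G_m)$, and let $R_j$ be its law given $G_j$. These laws are functions of $P$, and we keep the same functions when working under $\nu_j$. By (3), $\mathbb E_\mu\mathrm{KL}(\Pi_S\|Q)\le K$. Define
$$\tau^*=\min\{t:Q^t/R_m^t>\lambda^9\},\qquad \tau_j=\min\{t:R_m^t/R_k^t>\lambda^9\text{ for some }k\ge j\}.$$
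Then $\tau_0\le\dots\le\tau_m$.

**Step 1: a period with little information.** Let $k_t$ be the relative entropy of the conditional law of bit $t$ under $\Pi_S$ with respect to that under $R_m$. The chain rule gives
$$\mathbb E_\mu\sum_{t\le\tau^*\wedge N}k_t\le K+\ln(2\lambda^9).$$
The intervals $(\tau_{j-1},\tau_j]$ are disjoint. Since $m\ge CK$, Markov's inequality gives an index $j$ with

$$K_j\le3K,\qquad\mathbb E_\mu\sum_{\tau_{j-1}<t\le\tau_j\wedge\tau^*\wedge N}k_t\le\eta^3. \tag{5}$$

Fix this $j$ and set $\sigma=\min\{t:Q^t/R_j^t>\lambda^7\}$. Define $\rho_i$ and $\xi_i$ using the reference $R_{j-1}$ and the cap $\lambda^{22}$.

For each party define a stopping time $\kappa_i$. If $\xi_i\le\tau_{j-1}$, put $\kappa_i=\xi_i$. Otherwise, let $\kappa_i$ be the first $t\ge\tau_{j-1}$ for which the sum of $k_{t'}$ over party $i$'s turns $t'\in(\tau_{j-1},t+1]$ exceeds $\eta^2$. This is a stopping time because $k_{t+1}$ is known after $t$ bits. It depends only on the party's input, $G_m$ and the transcript.

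**Step 2: under $\mu$, time $\sigma$ comes first.** By (F1), (F2) and $m\le b$, it is likely that for all $t$, all $k\ge j$ and all parties $i$,

$$\frac{\Pi_S^t}{Q^t},\quad\frac{R_m^t}{Q^t},\quad\frac{R_j^t}{R_k^t},\quad\frac1{\rho_i^t}\ \le\ \lambda. \tag{6}$$

It is also likely that the sum in (5) is at most $\eta^2$.

If (6) holds and $\tau^*=\infty$, then $\Pi_S^N\le\lambda^{10}R_m^N$. A transcript drawn from $R_m$, independently of $P$ given $G_m$, locates $P$ with probability at most $4\Delta$. Since $4\Delta\lambda^{10}\le\eta$ and the estimate is likely to be accurate, it is likely that $\tau^*\le N$.

On these events, (6) gives $Q^t/R_j^t>\lambda^7$ at $t=\tau_j\wedge\tau^*$. Hence $\sigma\le\tau_j\wedge\tau^*\le N$. For $t\le\tau_{j-1}\wedge\tau^*$,
$$\Pi_S^t/R_{j-1}^t\le\lambda\cdot2\lambda^9\cdot2\lambda^9,\qquad\text{so}\qquad\rho_i^t\le4\lambda^{21}\le\lambda^{22}.$$
Together with the bound on the sum in (5), this shows that $\kappa_i\ge\sigma$ for all three parties.

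**Step 3: at time $\sigma$, the point is localized on $L$.** For a point $p$, let $\sigma(p)$ be the time $\sigma$ computed from $T$ as if $P=p$. For a cube $G$ of side $r_j$, put
$$E_G^t=\{p\in G:\sigma(p)\le t\}.$$
Call $L$ *heavy* for $E\subseteq G$ if $E\cap L$ has measure greater than $r_j/\lambda$. For a fixed set $E$,

$$\Pr\{P\in E,\ L\text{ heavy for }E\mid G_j=G\}\le32\lambda^3(|E|/|G|)^2. \tag{7}$$

This follows from the classical Blaschke–Petkantschin change of variables. Rescale $G$ to the unit cube, and let $e$ be the measure of $E\cap L$. The left side of (7) is at most $\lambda^3\int e^4\,d\alpha\,d\beta$. The map from $(\alpha,\beta,y,y')$ to the two points of $L$ at heights $y,y'$ has Jacobian $|y-y'|^{d-1}\ge|y-y'|^2$. For each $y$, the heights $y'$ of $E\cap L$ with $|y-y'|\ge e/4$ have measure at least $e/2$. Thus $|E|^2\ge\frac1{32}\int e^4\,d\alpha\,d\beta$, proving (7).

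Take $G=G_j$. Under $\mu$, the law of $T$ given $G$ is $R_j$, so (F1) gives $\mathbb E|E_G^N|\le\lambda^{-7}|G|$. It is therefore likely that $|E_G^N|\le\lambda^{-6}|G|$.

Consider the event that $\sigma\le N$, $\Pi_S^\sigma\le\lambda Q^\sigma$, $|E_G^\sigma|\le\lambda^{-6}|G|$, and $L$ is heavy for $E_G^\sigma$. It is decided by $S$ and the first $\sigma$ bits, and on it $\Pi_S^\sigma\le2\lambda^8R_j^\sigma$. At the cost of a factor $2\lambda^8$, we may thus draw $T$ from $R_j$, independently of $S$ given $G$.

Let $E$ be the largest of the sets $E_G^t$ with volume at most $\lambda^{-6}|G|$. The event implies that $P\in E$ and $L$ is heavy for $E$. By (7), its true probability is at most $2\lambda^8\cdot32\lambda^3\cdot\lambda^{-12}=64/\lambda$. Hence
$$\mathcal A=\{\sigma\le N,\ \ L\text{ is not heavy for }E_{G_j}^\sigma,\ \ \kappa_i\ge\sigma\text{ for all }i\}$$
is likely under $\mu$.

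**Step 4: $\mathcal A$ is also likely under $\nu_j$.** Define a *hybrid run* that follows the capped run until $\tau_{j-1}$ and draws all later bits according to $R_m$.

Stop the true and hybrid runs at $N\wedge\min_i\kappa_i$. They have the same transitions before $\tau_{j-1}$, and they accumulate relative entropy at most $3\eta^2$ afterwards. By Pinsker's inequality, the stopped laws are within $2\eta$ in total variation on every input. The event $\mathcal A$ is decided by $S$ and the stopped transcript. It therefore suffices to compare the hybrid runs under $\mu$ and $\nu_j$.

The hybrid transcript is a function of a complete capped transcript, $G_m$ and independent randomness. By (F3), we may draw the capped transcript from $R_{j-1}$ and attach its density as a weight. Fix all auxiliary randomness used in these draws. The hybrid transcript is then a function of $G_m$, and the weight has the form
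$$f_1(P)\,f_2(L,G_{j-1})\,f_3(Y,G_{j-1}),\qquad0\le f_i\le2\lambda^{22}.$$

All conditions in $\mathcal A$ except $\kappa_Y\ge\sigma$ now depend only on $(P,L)$. By the first test in (H2), the probability that one of them fails changes by at most $8\lambda^{66}\Delta$.

The event $\kappa_Y<\sigma$ compares a function of $(Y,G_m)$ with a function of $P$. The latter takes $2^{O(b)}$ values, because $(Q,G_m)$ does. Passing to ranks, we may compare $O(b)$-bit integers $A$ and $B$ instead. With digits numbered from the most significant,
$$\mathbf 1\{A<B\}=\sum_k\mathbb E_\chi\big[\mathbf 1\{A_k=0\}\chi(A_{<k})\cdot\mathbf 1\{B_k=1\}\chi(B_{<k})\big],$$
where $\chi$ assigns independent random signs to prefixes. The second test in (H2) applies to each term. So this probability changes by $O(b\lambda^{66}\Delta)$.

Both changes are at most $\eta$ when $C$ is large. For small $\eta$, the true run under $\nu_j$ therefore satisfies $\mathcal A$ with probability at least $1/2$.

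**Step 5: contradiction.** For each cube $G$ of side $r_j$, take the largest of the sets $E_G^t\cap L$ with measure at most $r_j/\lambda$. Their union $F$ is a function of $(L,T)$, and $P\in F$ on $\mathcal A$.

If $T$ were independent of $P$ given $(L,Y)$, (H3) would bound the probability of $P\in F$ by $C_0/\lambda$. By (H1), (3) and data processing,
$$K_j\ge I(P;T\mid L,Y)\ge\tfrac12\ln(\lambda/C_0)-\ln2>3K$$
for small $\eta$. This contradicts (5). ∎

## Appendix D: Proof of Lemma 1

**Admissibility and (H1).** Before rounding, the three-constraint cone of party $P$ (two constraints for $d=2$) has its lowest point at $P$. Under $\mu$, all other constraints have slack $\delta^2$ there.

Under $\nu_j$, the constraints of parties $L$ and $Y$ meet at height $y_P+(D-2\delta)/u$ for $d=2$, and at height $y_P+D-(2+u)\delta$ for $d=3$. A positive combination of their inward normals points straight up. Their intersection point satisfies the constraints of party $P$ with slack at least $r_j$, so it is the solution.

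In both cases the solution is bounded and the basis matrix has inverse of norm $O(1/\delta)$. The multipliers are bounded below by a positive constant, and all other slacks are at least $\delta^2$. Rounding moves the solution by $O(\delta^4)$ and the multipliers by $O(\delta^3)$. It therefore preserves admissibility and the basis, which gives (H1).

**(H3).** Put $e=uy_P+D$ for $d=2$ and $e=y_P+D$ for $d=3$. The pair $(L,Y)$ is a function of $(\alpha,\beta,u,e)$, which ranges over a bounded box. Under $\nu_j$, the density of $(\alpha,\beta,u,e,y_P)$ is at most $1/r_j$.

Given $(u,e)$, the height $y_P$ lies in an interval $I(u,e)$ of length at most $r_j$. The corresponding segment of $L$ meets at most $2^d$ cubes of side $r_j$. Integrating over $y_P$ first gives (H3).

**A smoothing estimate.** Let $I$ be a bounded interval, $f\in L^2(I\times\mathbb R)$, and $|h(a)|\le H$. Then

$$\iint_{\mathbb R^2}\Big|\int_I\big[f(a,x-ay+h(a))-f(a,x-ay)\big]da\Big|^2dx\,dy\le4\pi H\|f\|_2^2. \tag{8}$$

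This is the classical smoothing property of the Radon transform, and it plays the role of the discrepancy bounds in [13], [14]. To prove it, apply Plancherel's theorem in $x$ and then in $y$. The left side becomes
$$\iint\frac{2\pi}{|\xi|}\,|\hat f(a,\xi)|^2\,|e^{\mathrm i\xi h(a)}-1|^2\,da\,d\xi,$$
and $|e^{\mathrm i\xi h}-1|^2\le2|\xi h|$.

**(H2) for $d=3$.** The cubes are trivial, so the second test is a case of the first. The variable $Y$ is equivalent to
$$\big(u,\ \alpha_1+u\alpha_2,\ \beta_1+u\beta_2-\delta y_P-\delta D\big).$$
Fix $\alpha$, $y_P$ and $D$. Then $\beta$ is uniform on a unit square, and $f(Y)$ is a bounded function of $(u,\beta_1+u\beta_2-\delta D)$ on a bounded region.

Apply (8) with $a=u$, $(x,y)=(\beta_1,-\beta_2)$ and $H=2\delta$, followed by Cauchy–Schwarz. Setting $D$ to zero changes the $u$-average of $f(Y)$ by $O(\sqrt\delta)$ in mean absolute value over $\beta$. Since $\varphi(P,L)$ does not depend on $u$ or $D$, (H2) follows.

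**(H2) for $d=2$, first test.** Identify $Y$ with the line of slope $\alpha+\delta u$ through $(x_P-\delta D,y_P)$. Fix $\alpha$, $D$ and $G_{j-1}$, and rescale that square to unit size. The shift becomes at most $H=2\delta r_j/r_{j-1}$.

View $f$ as a function of slope and intercept. The slope ranges over an interval of length $\delta$ and the intercept is bounded, so $\|f\|_2^2=O(\delta)$. Averaging over $u$ is $1/\delta$ times integrating over the slope. By (8), removing the shift changes this average by

$$O\big(\delta^{-1}\sqrt{H\delta}\big)=O\big(\sqrt{r_j/r_{j-1}}\big)=O(2^{-m/2}) \tag{9}$$

in mean absolute value over $P\in G_{j-1}$. This handles the first test.

**(H2) for $d=2$, second test.** Under $\nu_j$, the variables $(\alpha,\beta,u,e,y)$ have density $1/r_j$ on the set where $\alpha\in[0,1]$, $u\in[1,2]$, $e-uy\in[r_j,2r_j]$, and $P=(\alpha y+\beta,y)$ lies in the unit square. Define $\nu_j'$ in the same way, with the same lines $L$ and $Y$, but with the point moved onto $Y$:
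$$P=\big(\alpha y+\beta-\delta(e-uy),\ y\big).$$

Splitting according to the value of $G_m$ writes the test as a sum of $r_m^{-2}$ terms $\psi(L,Y)\tilde g(P)$. Both factors are bounded by one, and $\tilde g$ vanishes outside the unit square.

Fix $(u,e)$ and apply (8) to $\tilde g$, with the height $y\in I(u,e)$ as the inner variable and $(\beta,-\alpha)$ as the outer variables. Here $H=2\delta r_j$ and the squared norm is at most $r_j$. The variables $(\alpha,\beta,u,e)$ are bounded. After Cauchy–Schwarz and multiplication by the density $1/r_j$, each term changes by $O(\sqrt\delta)$. Passing from $\nu_j$ to $\nu_j'$ thus costs $O(\sqrt\delta\,r_m^{-2})=O(2^{-m/2})$, since $m^2\le b/36$.

Under $\nu_j'$, the variables $P$, $\alpha$, $u$ and $D=e-uy$ are independent and uniform. The line $Y$ passes through $P$ with slope $a=\alpha+\delta u$. The line $L$ passes through $(x_P+\delta D,y_P)$ with slope $a-\delta u$. The law $\mu$ has the same description with $D=0$.

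In both laws, $(a,u)$ is within total variation $2\delta$ of uniform on $[0,1]\times[1,2]$. Given $(a,P)$, the factor $\varphi(Y,G_m)g(P)$ is fixed, and (9) applies to the $u$-average of $f(L,G_{j-1})$. Passing from $\nu_j'$ to $\mu$ therefore also costs $O(2^{-m/2})$. ∎

## Appendix E: Proof of the lower bound in Theorem 2

Let $h$ be the largest perfect square not exceeding $b/5$. Three nodes hold numbers $X_1,X_2,X_3$ with $2h$ base-four digits, shifted by $n$. The other nodes hold fixed distinct values, half below and half above this range.

Choose $J$ uniformly from $\{1,\dots,h\}$. The three numbers share $J-1$ uniform leading digits. Digit $J$ is $1$ for $X_1$ and $2$ for $X_2$. For $X_3$ it is $0$ under a law $\mu_1$ and $3$ under a law $\mu_2$. All later digits are independent and uniform. Under $\mu_k$, node $k$ holds the median and $W$ is equivalent to $X_k$.

Let $\Lambda$ be the leakage under $(\mu_1+\mu_2)/2$, and apply Lemma 2 with a small constant $\eta$. By (3), both laws have leakage at most $K=2\Lambda+2$. Put $\lambda=e^{2K/\eta}$. It suffices to contradict $\lambda\le h^{1/100}$ for large $b$. The bits of nodes with fixed data have the same conditional law in every run and reference below, so they cancel from all ratios.

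Split $\{1,\dots,h\}$ into consecutive blocks of length $\sqrt h$. Let $G$ record the block containing $J$ and the common digits before that block.

**Step 1: nodes that do not hold the median are predictable from $G$.** Work under $\mu_1$. Let $u$ be the product of the true conditional probabilities of the bits sent by nodes 2 and 3. For a fixed transcript, let $u_j$ be the average of this product over $(X_2,X_3)$, given $J=j$ and the first $j-1$ digits of $X_1$.

Let $\mathcal J$ be the set of positions $j\le h$ where $X_1$ has digit $1$. Given $X_1$, the index $J$ is uniform on $\mathcal J$. Given $(X_1,T)$, its law on $\mathcal J$ is proportional to $u_j$. Each of the following events is likely.

- We have $|\mathcal J|\ge h/8$, by concentration.
- We have $u\le\lambda|\mathcal J|^{-1}\sum_{j\in\mathcal J}u_j$, by (F2).
- The posterior probability of the true block is at most $\lambda\sqrt h/|\mathcal J|$. This follows as in (F2), because $T$ carries at most $K$ nats about the block given $X_1$.
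- The true block and all earlier blocks together have posterior probability at least $\eta$. Indeed, a distribution function evaluated at its own variable is below $\eta$ with probability at most $\eta$.

Since $8\lambda/\sqrt h\le\eta/2$, the earlier blocks carry posterior probability at least $\eta/2$. Let $\bar u$ be the average of $u_j$ over all positions in those blocks. Then
$$u\le(16\lambda/\eta)\,\bar u\le\lambda^2\bar u.$$

The function $\bar u$ is the likelihood of a mixture of behaviors of nodes 2 and 3, and this mixture depends only on $G$. Its conditional bit probabilities define reference behaviors for the two nodes. For the first block, use fair bits.

Relative to these references, it is likely that $\rho_2^N\rho_3^N\le\lambda^2$. By (F1), each factor is likely at least $1/\lambda$, and hence at most $\lambda^3$. Apply (F1) again from the first passage above $\lambda^4$. It is then likely that both ratios stay at most $\lambda^4$ throughout the run.

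The same argument under $\mu_2$ gives references for nodes 1 and 3. Form one reference law $R$, depending only on $G$, from the references for nodes 1 and 2 and the equal mixture of the two references for node 3. Take the cap $\Gamma=2\lambda^4$. Under $\mu_k$, it is likely that no node other than $k$ reaches the cap.

**Step 2: the holder reaches the cap.** If no node does, then $\Pi_S^N\le\Gamma^3R^N$. Given $G$, every value of $X_k$ has probability at most $4^{-h}$. The probability that no cap is reached and the output is correct is therefore at most $\Gamma^34^{-h}$.

So under $\mu_k$ it is likely that node $k$ reaches the cap first. By (F3), this also holds in the capped run. There the event $\xi_1<\xi_2$ has probability $1-O(\eta)$ under $\mu_1$ and $O(\eta)$ under $\mu_2$.

**Step 3: the capped run cannot separate the two laws.** Fix $G$ and a transcript. The event $\xi_1<\xi_2$ and the first two density factors in (F3) do not depend on $X_3$. Write the third factor as $2\Gamma f(X_3)$, where $0\le f\le1$.

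Given $J$ and the common prefix, $X_3$ is independent of $(X_1,X_2)$. Let $f_a$ be the mean of $f$ when that prefix is followed by digit $a$ and then by uniform digits.

As independent uniform digits are revealed, the conditional means of $f$ form a martingale whose squared increments have total expectation at most one. At each position, $(f_0-f_3)^2$ is at most eight times the conditional mean squared increment. Since $J$ is uniform in its block,
$$\mathbb E\big[\,|f_0-f_3|\;\big|\;G\big]\le\sqrt8\,h^{-1/4}.$$
The two probabilities in Step 2 therefore differ by at most
$$(2\Gamma)^3\sqrt8\,h^{-1/4}=O(\lambda^{12}h^{-1/4})=o(1),$$
a contradiction. Hence $\lambda>h^{1/100}$, and $\Lambda=\Omega(\log b)$. ∎
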